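# On Lower Bounds for Lattice Polyhedra with Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative relaxation finds a minimum cost matroid basis under degree bounds with an additive error that depends only on Δ, the largest number of bounds in which an element appears. Bansal, Khandekar, Könemann, Nagarajan and Peis stated an extension, with error 2Δ − 1, to all lattice polyhedra that satisfy a monotonicity condition. We show that this extension fails, and we determine what replaces it when Δ = 1. Let N be the number of elements. For upper bounds on the degrees, we prove the following.

- Under the monotonicity condition, with Δ = 1 and cost at most the LP value, the worst-case violation is exactly ⌊N/2⌋ − 1.
- Comparing with the integral optimum does not rescue the claim. Under the same condition, with Δ = 1 and no costs, it is NP-hard to achieve degrees αb + N^{1−ε} for any constants α and ε > 0. If the rank function is given by an oracle, then polynomially many queries and optimal cost force violation Ω(N/log³ N), even with one degree bound.
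- For *every* 0/1 polytope with at least two vertices, the worst-case violation for Δ = 1 at LP cost is exactly p − 1, when costs may have either sign. Here p is the largest number of elements gained along an edge of the polytope. For general Δ, violation pΔ − 1 suffices.

## 1 Introduction

Singh and Lau [SL07] showed that degree bounds can be added to the minimum spanning tree problem at no loss in cost, if each bound may be exceeded by one. Their method extends to matroids with bounds on arbitrary subsets. If each element lies in at most Δ of the subsets, the violation is Δ − 1 for upper bounds and 2Δ − 1 for two-sided bounds [BKN08, KLS08].

It is natural to ask which structures beyond matroids admit such a guarantee. Bansal et al. [BKKNP09] proposed lattice polyhedra as a common framework. These include shortest paths, planar minimum cuts and polymatroid intersection. One of their main theorems asserts violation 2Δ − 1 whenever the sets defining the constraints grow in size along the lattice order.

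Other parts of that line of work have since been developed further. Constant multiplicative violation is now known for spanning trees with laminar bounds [KO23, BZ26], and there are discrepancy bounds for matroids [BN16, BLRT26]. We are not aware of a later improvement or correction of the lattice theorem.

In this paper we show that its hypothesis reduces the worst-case violation only from about N to about N/2. The quantity that controls the violation is the length of the edges of the polytope, and for disjoint degree sets it does so exactly. The next section gives the definitions, the results and their relation to earlier work.

## 2 Our results, techniques and previous work

### 2.1 Minimum Crossing Lattice Polyhedron Problem

Let E be a ground set of size N, and let P ⊆ [0,1]^E be a 0/1 polytope. We identify its vertices with subsets of E and call them *solutions*. We write χ(X) for the incidence vector of X, and x(X) for Σ_{e∈X} x_e. Logarithms are to base 2.

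**Definition 1 (Crossing problem).** An instance consists of P, costs c, and *degree sets* E_1, …, E_m ⊆ E with integer bounds b_1, …, b_m. Each element lies in at most Δ ≥ 1 degree sets. The *violation* of a solution X is max(0, max_i (|X ∩ E_i| − b_i)). The *LP value* is

min { cᵀx : x ∈ P, x(E_i) ≤ b_i for all i }.

Following [BKKNP09], a *lattice* is a finite poset 𝓕 with commutative operations ∧ and ∨ such that S ∧ T ≤ S, T ≤ S ∨ T. We call it *ordinary* if these are the greatest lower bound and the least upper bound. We are also given maps ρ: 𝓕 → 2^E and r: 𝓕 → ℤ with three properties:

1. *Consecutive property:* S ≤ T ≤ U implies ρ(S) ∩ ρ(U) ⊆ ρ(T).
2. *Submodularity:* ρ(S ∧ T) ∪ ρ(S ∨ T) ⊆ ρ(S) ∪ ρ(T).
3. *Supermodular rank:* r(S) + r(T) ≤ r(S ∧ T) + r(S ∨ T).

The *lattice polyhedron* is P = {x ∈ [0,1]^E : x(ρ(S)) ≥ r(S) for all S ∈ 𝓕}. Hoffman and Schwartz [HS78] proved that its vertices are integral. In [BKKNP09], costs and ranks are nonnegative. All our lattice examples respect this, except that the second part of Theorem 5 uses negative ranks.

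Theorem 6 of [BKKNP09], repeated in [BKKNP10], concerns the condition

(∗) S < T implies |ρ(S)| < |ρ(T)|.

It states that under (∗) one can compute a solution of at most the optimal cost with violation at most 2Δ − 1, provided the rank constraints can be separated efficiently. Its proof compares with the LP value. For Δ = 1 the claimed violation is 1. The true value is as follows.

**Theorem 1.** *Let N ≥ 2. Every lattice instance with (∗), Δ = 1 and a feasible LP has a solution of cost at most the LP value and violation at most ⌊N/2⌋ − 1. This is best possible, even when 𝓕 is a chain, r ≡ 1 and there is one degree set.*

Without (∗), the corresponding value is N − 2. The proof in [BKKNP09] goes wrong because (∗) need not survive the removal of elements. Section 4.2 shows this on an instance with six elements.

**Hardness of approximation.** Theorem 1 leaves open whether another algorithm could achieve the claimed bound against the integral optimum. The next two results rule this out.

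**Theorem 2.** *Fix α ≥ 1 and 0 < ε < 1/2. Consider instances with (∗), Δ = 1, no costs, and an explicitly listed distributive lattice. It is NP-hard to distinguish the following cases:*

- *some solution satisfies all the degree bounds;*
- *every solution X has |X ∩ E_i| > αb_i + N^{1−ε} for some i.*

*With N^{1/2−ε} in place of N^{1−ε}, this holds even for planar minimum cut lattices that satisfy (∗), where r ≡ 1.*

**Theorem 3.** *Let r be given by a value oracle. Consider a possibly randomized algorithm for integrally feasible instances with (∗) and one degree set. Suppose that, with probability at least 1/2, it returns a solution of at most the optimal integral cost and violation less than N/(5 log³ N). Then it makes superpolynomially many queries. This holds on instances whose rank constraints can be separated in polynomial time using the oracle.*

The known lower bounds concern lattices that are not required to satisfy (∗). An Ω(√n) additive integrality gap for planar minimum cut appears in [BKKNP10], where it is the reason for imposing (∗). Kasperski and Zieliński [KZ09] proved super-constant multiplicative hardness for min-max paths and cuts.

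Our reductions use a series-parallel encoding in the spirit of [KZ09] and the Label Cover constraints of [BKKNP09, Appendix A]. Theorem 3 hides a basis in a paving matroid, as Doron-Arad, Kulik and Shachnai do [DKS24]. The new step is to enforce (∗) while increasing the ground set by only a constant factor. The proofs are in Appendix A.

### 2.2 The exact threshold

For a 0/1 polytope P with at least two vertices, define

p(P) = max |B ∖ A| and q(P) = max |A △ B|,

where (A, B) ranges over ordered pairs of adjacent vertices.

Let viol(P) be the least t with the following property: every instance on P with Δ = 1, real costs and a feasible LP has a solution of cost at most the LP value and violation at most t.

**Theorem 4.** *Let P be a 0/1 polytope with at least two vertices.*

*(a) viol(P) = p(P) − 1. The lower bound needs only one degree set. If P is a lattice polyhedron, it needs only nonnegative costs.*

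*(b) For any Δ, an instance with a feasible LP has a solution of cost at most the LP value and violation at most p(P)Δ − 1. With integer lower and upper bounds, the same holds with violation q(P)Δ − 1 on either side. These solutions can be found in polynomial time given a separation oracle for P.*

Matroid base polytopes have p = 1 and q = 2, so part (b) contains the bounds of [BKN08, KLS08]. Its proof uses their counting argument, which goes back to Beck and Fiala [BF81]. We replace their uncrossing step by a bound on the fractional coordinates of a face. For matroids, such a bound was given by Grandoni et al. [GRSZ14].

The lower bound extends a familiar obstruction, the two perfect matchings of a long even cycle (see, e.g., [BLRT26]). Part (a) says that, for Δ = 1, a long edge is the only obstruction in any polytope.

For lattice polyhedra, p can be read off from the lattice. Given a chain 𝒞: S_1 < … < S_L, form a digraph Γ(𝒞) on {0, …, L} with one arc per element. By the consecutive property, the indices t with e ∈ ρ(S_t) form an interval. If this interval is [a, b], then e is the arc (a − 1, b). If it is empty, e is a loop.

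Let p(𝓕, ρ) be the largest number of arcs pointing the same way around an undirected cycle in any Γ(𝒞). We allow the empty chain, and a loop counts as one.

**Theorem 5.** *Every lattice polyhedron P on (𝓕, ρ) with at least two vertices has p(P) ≤ p(𝓕, ρ). If 𝓕 is ordinary, equality holds for some supermodular r: 𝓕 → ℤ. For an ordinary lattice, the maximum of viol(P) over integer-valued ranks is therefore p(𝓕, ρ) − 1.*

Suppose that S ≤ T implies ρ(S) ⊆ ρ(T). Then all non-loop arcs end at L, so cycles have at most two arcs. Lemma 3 below gives p = 1 and q ≤ 2. In particular, the result of [BKKNP09] for lattices ordered by inclusion (their Theorem 7) remains valid.

Linear dependence on p is also necessary without costs, and for algorithms that do not use the LP.

**Theorem 6.** *Fix p ≥ 2, and consider lattice instances with p(P) ≤ p, Δ = 1 and no costs. Some such instance has a feasible LP, although every solution has violation at least p − 1. Moreover, on integrally feasible instances it is NP-hard to find a solution with violation less than ⌊p/2⌋.*

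We do not close the gap between ⌊p/2⌋ and p − 1 for general algorithms. We also do not claim that pΔ − 1 is tight for Δ ≥ 2.

### 2.3 Minimum Crossing Arborescence

Theorem 4 of [BKKNP09] gives a multiplicative gap of 2 for arborescences with Δ = 1. It is presented there as tight, by a reduction to polymatroid intersection that was withdrawn in [BKKNP10]. Our construction shows that no constant is the right answer.

**Theorem 7.** *For crossing arborescence with N arcs, Δ = 1 and no costs, the two cases of Theorem 2 are NP-hard to distinguish. For all positive integers k and b, there is an instance with a feasible LP and k disjoint degree sets of bound b, in which every arborescence uses kb arcs of some set.*

## 3 Degree bounds on 0/1 polytopes

In this section we prove Theorem 4. Write p = p(P) and q = q(P).

The algorithm maintains a face Q of P and a set W of active bounds. Initially Q = P and W = [m]. It repeats the following steps.

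1. Compute an optimal vertex x of min {cᵀx : x ∈ Q, x(E_i) ≤ b_i for i ∈ W}. If x is integral, return it.
2. Restrict Q by fixing every coordinate in which x is 0 or 1.
3. Remove from W an index i with |E_i ∩ supp(x)| ≤ b_i + pΔ − 1.

To show that step 3 is possible, we use the following property of faces.

**Lemma 1.** *Let G be a face of P of dimension d, and let D be the set of coordinates that are not constant on G. Then |D| ≤ qd, and |D ∖ A| ≤ pd for every vertex A of G.*

**Proof:** The edges of G at A span the direction space of G. Choose d of them that form a basis, and let B_1, …, B_d be their other endpoints. A coordinate that changes along none of these edges is constant on G. Hence D = ⋃_t (A △ B_t) and D ∖ A = ⋃_t (B_t ∖ A). ∎

**Lemma 2.** *If x is not integral, step 3 finds an index to remove.*

**Proof:** Let G ⊆ Q be the smallest face of P containing x, and let d ≥ 1 be its dimension. The point x is a convex combination of all vertices of G with positive weights. Thus the set D of Lemma 1 is exactly the set of fractional coordinates of x. Averaging Lemma 1 gives

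Σ_{e∈D} (1 − x_e) ≤ pd,  (1)

with equality only if |D ∖ A| = pd for every vertex A of G.

Since x is a vertex of the LP, no nonzero direction y of G has y(E_i) = 0 for all tight bounds i ∈ W. So there is a set I ⊆ W of d tight bounds whose functionals y ↦ y(E_i) are linearly independent on the direction space of G. For i ∈ I, consider the integer

s_i = |E_i ∩ supp(x)| − b_i = Σ_{e∈E_i∩D} (1 − x_e).

By (1),

Σ_{i∈I} s_i ≤ Δ Σ_{e∈D} (1 − x_e) ≤ pΔd.

Suppose that every s_i is at least pΔ. Then both inequalities are equalities. The first says that every element of D lies in exactly Δ of the sets indexed by I. The second says that |A ∩ D| is the same for all vertices A of G. Every direction y of G therefore satisfies

Σ_{i∈I} y(E_i) = Δ·y(D) = 0.

This contradicts linear independence, so some s_i is at most pΔ − 1. ∎

### 3.1 Performance guarantee

**Proof: [Theorem 4(b)]** Each iteration but the last removes a bound. The current x stays feasible, so the LP value never increases. Each LP can be solved by the ellipsoid method.

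Coordinates that reach zero stay zero. Hence the final solution lies in the support of x at the time bound i is removed, and it violates that bound by at most pΔ − 1. Bounds that are never removed hold exactly.

For two-sided bounds, keep both inequalities for each i ∈ W. Choose I as in Lemma 2, with either side tight. Lemma 1 gives Σ_{i∈I} |E_i ∩ D| ≤ qΔd, so some i ∈ I has |E_i ∩ D| ≤ qΔ. Remove this i.

By linear independence, E_i ∩ D is nonempty. By tightness, x(E_i ∩ D) is an integer, so it lies between 1 and |E_i ∩ D| − 1. Any rounding of these coordinates therefore changes x(E_i) by at most qΔ − 1. ∎

### 3.2 The matching lower bound

**Proof: [Theorem 4(a)]** Part (b) gives viol(P) ≤ p − 1, so we may assume p ≥ 2. Take adjacent vertices A and B with |B ∖ A| = p. Since they span a face, there is an integer vector c′ with

c′(A) = c′(B) ≤ c′(X) − 1 for all other vertices X.

Put c = (p + 1)c′ − χ(B ∖ A). Then c(B) = c(A) − p, and all vertices other than A and B cost at least c(A) + 1.

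Use the single degree set B ∖ A with bound 1. The point

x = (1 − 1/p)χ(A) + (1/p)χ(B)

is feasible and costs c(A) − 1. The only solution that costs at most this much is B, and its violation is p − 1.

Now let P be a lattice polyhedron, so that supersets of solutions are solutions. If e ∉ A ∩ B, then adding e to A or to B gives a third vertex. Thus c′_e ≥ 1 and c_e > 0.

Reset the costs on A ∩ B to zero, which makes all costs nonnegative. If X costs at most as much as x under the new costs, then X ∪ (A ∩ B) costs at most as much as x under the old ones. This union must be B. So X contains B ∖ A and again has violation p − 1. ∎

## 4 Edges of lattice polyhedra

### 4.1 Edges and cycles

The arcs of Γ(𝒞) leaving {0, …, t − 1} are exactly ρ(S_t), and no arc enters this set. Consequently,

y(ρ(S)) = 0 for all S ∈ 𝒞 if and only if y is a circulation in Γ(𝒞).  (2)

Here circulations may take negative values.

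**Lemma 3.** *Let A and B be adjacent vertices of a lattice polyhedron. For some chain 𝒞, the set A △ B is a cycle of Γ(𝒞). The arcs of B ∖ A point one way around it, and those of A ∖ B point the other way.*

**Proof:** Let x be the midpoint of the edge, and let D = A △ B. Let 𝒯 be the set of lattice elements whose constraints are tight at x. Write v_S for the restriction of χ(ρ(S)) to D. The vectors in ℝ^D orthogonal to all v_S with S ∈ 𝒯 are the directions of the edge, that is, the multiples of χ(B) − χ(A).

We use a standard uncrossing argument to find a chain in 𝒯 with the same span. If 𝒯 is empty, the empty chain works. Otherwise, note that properties 1 and 2 give the coordinatewise inequality

χ(ρ(S ∧ T)) + χ(ρ(S ∨ T)) ≤ χ(ρ(S)) + χ(ρ(T)).

For S, T ∈ 𝒯 we obtain

r(S) + r(T) ≤ r(S ∧ T) + r(S ∨ T) ≤ x(ρ(S ∧ T)) + x(ρ(S ∨ T)) ≤ x(ρ(S)) + x(ρ(T)).

The two ends are equal, so S ∧ T and S ∨ T lie in 𝒯. Since x is positive on D, we also get v_S + v_T = v_{S∧T} + v_{S∨T}.

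Number 𝓕 by a linear extension ν. For any point of K = conv{v_S : S ∈ 𝒯}, choose a convex representation λ that maximizes Σ λ_S 2^{ν(S)}. Its support is a chain. Otherwise we could move equal weight from incomparable S and T to S ∧ T and S ∨ T, and increase the sum.

Thus K is covered by the spans of finitely many chains in 𝒯. A convex set covered by finitely many subspaces lies in one of them. Let 𝒞 be the corresponding chain.

By (2), the circulations supported on D form a one-dimensional space, spanned by χ(B) − χ(A). So D contains exactly one cycle, and its signed incidence vector is ±(χ(B) − χ(A)). ∎

**Proof: [Theorem 5]** The inequality follows from Lemma 3. Now let 𝓕 be ordinary. If p(𝓕, ρ) = 1, take r ≡ 0, which gives the cube.

Otherwise take a chain S_1 < … < S_L and a cycle that attain p(𝓕, ρ). Let B be its p(𝓕, ρ) arcs in one direction, and let A be the rest. By (2) we can define

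t_i = |A ∩ ρ(S_i)| = |B ∩ ρ(S_i)|.

We construct a rank function under which only this chain matters. Write [·] for an indicator. In an ordinary lattice, S ↦ [S ≥ T] is supermodular: if one of two elements is above T then so is their join, and if both are then so is their meet. Similarly, S ↦ [S ≤ T] is supermodular. Hence so are

g(S) = ([S ≥ S_1] − 1) + ([S ≤ S_L] − 1) + Σ_{i<L} ([S ≤ S_i] + [S ≥ S_{i+1}] − 1),

h(S) = t_1 + Σ_{i<L} (t_{i+1} − t_i)⁺ [S ≥ S_{i+1}] + Σ_{i<L} (t_i − t_{i+1})⁺ ([S ≤ S_i] − 1).

Telescoping gives h(S_i) = t_i. Each term of g is at most zero, and g vanishes on the chain. Conversely, suppose g(S) = 0, and take the least i with S ≤ S_i. Since all terms vanish, we also have S ≥ S_i. So g ≤ −1 off the chain.

Let r = h + Mg for a large integer M. Then r(S_i) = t_i and r ≤ 0 elsewhere, so

P = {x ∈ [0,1]^E : x(ρ(S_i)) ≥ t_i for all i}.

Consider the face on which all these constraints are tight and x vanishes outside A ∪ B. By (2), it is the segment from χ(A) to χ(B). Thus p(P) ≥ |B| = p(𝓕, ρ). The last statement follows from Theorem 4(a). ∎

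### 4.2 Proof of Theorem 1

**Upper bound.** We may assume that P has at least two vertices. By Theorems 4 and 5, it suffices to show that (∗) implies p(𝓕, ρ) ≤ N/2. Loops satisfy this bound, and we ignore them from now on.

At a vertex t of Γ(𝒞) with 0 < t < L, condition (∗) gives

outdeg(t) − indeg(t) = |ρ(S_{t+1})| − |ρ(S_t)| ≥ 1.

Consider a cycle of length ℓ ≥ 2. Two of its arcs leave its smallest vertex, and two enter its largest. The other ℓ − 2 vertices receive ℓ − 2 arcs of the cycle, so their out-degrees sum to at least 2(ℓ − 2). Therefore N ≥ 2 + 2(ℓ − 2).

The digraph is acyclic, so at most ℓ − 1 ≤ N/2 arcs of the cycle point the same way.

**Lower bound.** Let k = ⌊N/2⌋, let 𝓕 be the chain 1 < … < k, and let r ≡ 1. The elements are f, e_1, …, e_k and z_2, …, z_k. If N is odd, add one unused element of cost 1. Put

ρ(t) = {f, e_t} ∪ {z_2, …, z_t}.

Each element appears in an interval of the chain, and properties 2 and 3 hold on any chain. Since |ρ(t)| = t + 1, condition (∗) holds.

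The elements e_t cost 0, and all others cost 1. The only degree set is {e_1, …, e_k}, with bound 1. Setting x_f = 1 − 1/k, x_{e_t} = 1/k and all other coordinates to 0 gives a feasible point of cost less than 1. A solution of cost less than 1 must contain every e_t, so its violation is k − 1. ∎

Deleting the elements z_t gives the value N − 2 stated for lattices without (∗). The bound ℓ − 1 ≤ N − 1 shows that this value is tight.

**Where the earlier proof fails.** Take k = 3, so N = 6. In an LP solution of cost γ, every x_{e_t} is at least 1 − γ. Hence γ ≥ 2/3, and the constraint for t = 1 shows that the point above is the unique optimum.

The algorithm of [BKKNP09] deletes z_2 and z_3 and then has no step to take. All four remaining variables are fractional, and the degree set has 3 > 2Δ elements. The proof of their Lemma 4 applies (∗) to the sets restricted to the undecided elements. Here those sets all have size two.

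## A Hardness Results

### A.1 Bundles and padding

Let U_1, …, U_t be disjoint nonempty ordered sets, called *bundles*. Put w_i = |U_i| and U = ⋃ U_i.

Let 𝓕 be a nonempty set of integer vectors s with 0 ≤ s_i ≤ w_i + 1, closed under coordinatewise minimum and maximum. This is a distributive lattice. Let ρ_0(s) consist of the s_i-th element of U_i, for each i with 1 ≤ s_i ≤ w_i. Let r_0: 𝓕 → ℤ_+ be supermodular.

For each i and each 1 ≤ a ≤ w_i + 1, create two *padding* elements. They have cost zero and lie in no degree set. Let σ(s) consist of the padding elements with a ≤ s_i, and put

ρ(s) = ρ_0(s) ∪ σ(s), r(s) = r_0(s) + |σ(s)|.

**Lemma 4.** *Both (𝓕, ρ_0, r_0) and (𝓕, ρ, r) define lattice polyhedra. The second satisfies (∗) and has N ≤ 5|U| elements. Its projection onto U is the first.*

**Proof:** Whether an element belongs to ρ_0(s) or σ(s) depends on one coordinate of s, and it belongs for an interval of values of that coordinate. This gives the consecutive property. It also gives submodularity, since the minimum and maximum of two numbers are those same two numbers. The function |σ(s)| = 2Σ s_i is modular, so r is supermodular.

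Raising a coordinate adds at least two padding elements and removes at most one element of U. This proves (∗). Also N = 3|U| + 2t ≤ 5|U|.

Finally, x(σ(s)) ≤ |σ(s)|, so each padded constraint implies the original one. Conversely, a point of the first polyhedron extends to the second by setting all padding coordinates to 1. ∎

A *selection instance* partitions the bundles into nonempty groups 1, …, n. It asks for a set that contains a whole bundle from each group.

To model this, let 𝓕_j consist of the vectors with s_i = w_i + 1 in groups before j, with 1 ≤ s_i ≤ w_i in group j, and with s_i = 0 in later groups. Each 𝓕_j is closed under minimum and maximum, and lies entirely below 𝓕_{j+1}. Take 𝓕 = ⋃ 𝓕_j and r_0 ≡ 1.

A set misses ρ_0(s) for some s ∈ 𝓕_j exactly when it misses an element of every bundle in group j. So the solutions of (𝓕, ρ_0, r_0) are those of the selection instance. If groups have bounded size, then |𝓕| is polynomial in |U|.

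### A.2 Proof of Theorem 2

A Label Cover instance is a bipartite graph with a map π_{uv}: Σ → Σ on each edge. A labeling satisfies uv if π_{uv} maps the label of u to that of v. For every δ > 0, there is a constant-size alphabet Σ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than a δ fraction of the edges [ALMSS98, Raz98]. Take h = ⌈α⌉ + 2 and δ = 1/h².

An *option* is a pair (uv, a) with a ∈ Σ. It assigns a to u and π_{uv}(a) to v. A *conflict* is a set of h options that assign h different labels to a common vertex. Let R be the number of options plus h times the number of conflicts, and put M = ⌈(5R)^{1/ε}⌉. Both numbers are polynomial.

Create a group for each edge, with one bundle for each of its options. The bundle of an option has M elements for each conflict containing it, and one further element. The hM elements created for a conflict form a degree set with bound M. These sets are disjoint, so Δ = 1.

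Apply Lemma 4. Then N ≤ 5RM ≤ M^{1+ε}, and hence N^{1−ε} ≤ M.

Suppose a labeling satisfies every edge. Choose the corresponding bundles and all padding elements. At most one option of each conflict is chosen, so all bounds hold.

Conversely, suppose a solution has fewer than hM elements in every degree set. For each edge, pick an option whose bundle it contains. No conflict is picked in full, so each vertex is assigned fewer than h labels. Choosing one of them at random for each vertex satisfies each edge with probability at least 1/h².

Thus, in the unsatisfiable case of the gap problem, every solution has at least hM > αM + N^{1−ε} elements in some degree set.

**Planar minimum cut.** Here 𝓕 is the set of paths between two terminals on the outer face, ordered from bottom to top. The set ρ(S) consists of the edges of S, and r ≡ 1 [BKKNP09, Appendix D.1].

Start from the unpadded selection instance, and number U by 1, 2, …, group by group. Join the terminals by parallel branches, one per group, with later groups drawn higher. Each branch is a series of |Σ| blocks, one per bundle. A block consists of parallel paths, one per element of its bundle. Element number ν gets a path with ν edges, and longer paths are drawn higher. These edges inherit the degree set of the element, if it has one.

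Moving a terminal-to-terminal path upward within its branch lengthens a segment and shortens none. Moving it to a higher branch lengthens all |Σ| segments. So (∗) holds.

An edge set separates the terminals exactly when, in each branch, it meets every path of some block. The preceding analysis therefore applies, with one edge chosen for each selected element. Finally, N ≤ (RM)² ≤ M^{2+2ε}, so N^{1/2−ε} ≤ M. ∎

### A.3 Proof of Theorem 3

Let n be large and even. Choose τ to maximize the size of

ℋ = {H ⊆ [n] : |H| = n/2, Σ_{i∈H} i = τ}.

There are at most n² possible sums, so |ℋ| = 2^{Ω(n)}.

No two members of ℋ differ by a single exchange. It is standard that removing any such family from the bases of a uniform matroid leaves a matroid, called sparse paving. Its rank function is min(|S|, n/2), except on the removed sets, where it is n/2 − 1. Let 𝓜_0 be obtained by removing all of ℋ. For H ∈ ℋ, let 𝓜_H be obtained by removing ℋ ∖ {H}.

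Put M = 2^{⌈n^{2/3}⌉}. For i ∈ [n], create a bundle of w_i = iM elements. Its first element costs n − i, and the others cost zero. Let 𝓕 consist of all s with 0 ≤ s_i ≤ w_i. Using the rank function of 𝓜_H, define

r_0(s) = n/2 − rank({i : s_i = 0}).

This function is nonnegative and supermodular.

**Claim.** *A set X ⊆ U is a solution of (𝓕, ρ_0, r_0) if and only if K = {i : U_i ⊆ X} is spanning.*

**Proof:** If K is spanning, then |X ∩ ρ_0(s)| ≥ |K ∩ supp(s)| ≥ r_0(s) for every s. Conversely, let s be zero on K and point to an element outside X in every other bundle. The constraint for s reads 0 ≥ n/2 − rank(K). ∎

Apply Lemma 4, and use the single degree set U with bound τM. Since M ≤ N ≤ 5n²M, we have n² ≤ log³ N, and so N/(5 log³ N) ≤ M.

Separation amounts to minimizing the submodular function x(ρ(s)) − r(s) over a product of chains of total length at most N. This takes polynomial time with a value oracle [GLS88].

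The bundles of H, together with the padding, satisfy the bound and cost n²/2 − τ. Consider any solution with at most this cost and violation less than M. It contains the bundles of a basis B. The cost bound gives Σ_{i∈B} i ≥ τ, and the violation bound gives Σ_{i∈B} i < τ + 1. Hence B = H. Any further whole bundle would cause violation at least M. So the solution determines H.

Each query distinguishes 𝓜_H from 𝓜_0 for at most one H. Fix the random bits of an algorithm that makes at most T queries, and run it for up to T queries with the answers of 𝓜_0. For all but T choices of H, it behaves in the same way on 𝓜_H. Its output is correct for at most one of these choices.

For uniformly random H, the success probability is therefore at most (T + 1)/|ℋ|. This forces T = 2^{Ω(n)}, whereas N = 2^{O(n^{2/3})}. ∎

### A.4 Proof of Theorem 6

We use unpadded selection instances whose bundles have at most p elements.

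We first check that p(P) ≤ p. The polytope is a product over the groups, so adjacent vertices A and B differ within one group. Let U_i ⊆ B be a bundle of that group. If some e ∈ B ∖ A lies outside U_i, then A + e and B − e are solutions with the same midpoint as A and B. Adjacency then forces B = A + e. Otherwise B ∖ A ⊆ U_i. In both cases |B ∖ A| ≤ p.

For the gap, take p(p − 1) groups, each with one bundle of size p and one singleton. Each large bundle is a degree set with bound 1. The singletons together form a degree set with bound (p − 1)². The LP is satisfied by 1/p on the large bundles and 1 − 1/p on the singletons. A solution contains a whole large bundle or all the singletons. Either way its violation is at least p − 1.

For hardness, we reduce from 3-dimensional matching, which is NP-complete when each point lies in between one and three triples [GJ79]. Let M = ⌊p/2⌋. Each point of the first class is a group. Each point of the other two classes is a degree set with bound M. A triple (u, v, w) gives a bundle in group u, with M elements in the set of v and M in the set of w.

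A perfect matching gives violation zero. If there is none, every solution contains the bundles of two triples that share a point of the second or third class. Its violation is then at least M. ∎

### A.5 Proof of Theorem 7

Given a selection instance with n groups, create vertices v_0, …, v_n, with root v_0. Represent each bundle of group j by a directed path from v_{j−1} to v_j, with new internal vertices. The arcs of this path are the elements of the bundle. Add an arc from v_n to every internal vertex, and put these arcs in no degree set. The graph has N ≤ 2|U| arcs.

Every arborescence contains a path from v_0 to v_n. This path uses no arc leaving v_n, so it contains a whole bundle from each group. Conversely, any choice of one bundle per group extends to an arborescence using only the added arcs. The instance of Section A.2 now gives the hardness statement.

For the gap, take one group with k bundles of size kb. Each bundle is a degree set with bound b. The average of the k arborescences just described satisfies the LP, while every arborescence contains all kb arcs of some bundle. ∎
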